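# Optimal “Power-of-$d$” Dispatching for Heterogeneous Systems in Heavy Traffic: Static, Shuffled and Asymmetric Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

A power-of-$d$ dispatcher queries $d$ servers for each job and assigns the job to one of them. Many such policies have been analyzed. We ask how low the mean response time can be when querying and assignment are optimized together. We assume Poisson arrivals, exponential service and finitely many server speeds, and we let the number of servers tend to infinity before the load $\lambda$ tends to $1$. Our lower bounds allow every nonanticipating assignment rule. Our upper bounds do not assume asymptotic independence.

For fixed $d\ge2$, the optimum is asymptotic to $C\log\frac1{1-\lambda}$. We find $C$, as the value of a small convex program, for static (i.i.d.) querying and for the larger family of querying rules that use no feedback, which includes round robin. The second constant is strictly smaller, and is approached by dealing queries from shuffled decks. For identical servers and $d=2$, shuffling lowers $C$ from $1.443$ to $0.796$.

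When $d$ grows at least as a power of $1/(1-\lambda)$, we find the optimum up to $o(1)$ among static rules that sample uniformly within arbitrary groups of servers. Such rules can make waiting vanish if and only if $\liminf d(1-\lambda)\ge4$, whatever the speeds. Static rules that query servers of equal speed symmetrically need $d(1-\lambda)\to\infty$.

## 1 Introduction

In a large server farm, a dispatcher cannot inspect every queue before placing a job. The usual remedy is to inspect $d$ of them. Abdul Jaleel, Doroudi, Gardner and Wickeham [1] observed that a policy of this kind has two parts. A *querying rule* selects the $d$ servers, and an *assignment rule* selects one of those. When speeds differ, both parts can use them.

The aim in [1] is to choose the two rules jointly so as to minimize mean response time. The search there is numerical, and it assumes asymptotic independence. It covers querying rules that are static and symmetric, together with assignment rules that see only speeds and idleness. Most policies that see queue lengths are chosen heuristically. The paper closes by asking what asymmetric rules and round-robin-like rules could add.

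We solve this joint design problem asymptotically in heavy traffic, and show that both relaxations help, even with identical servers. Throughout, service is exponential, each job must join a queried server, and the number of servers tends to infinity first. Write $\varepsilon=1-\lambda$ and $L=\log(1/\varepsilon)$. A fraction $q_i$ of the servers have speed $\mu_i$, with $\sum_iq_i\mu_i=1$.

Our starting point is that every stable policy leaves exactly a fraction $\varepsilon$ of the capacity idle. Queues must therefore be long enough that running empty is this rare. A server with an unusually short queue should win nearly every query in which it appears. Its queries then act as its arrivals, so the querying rule sets its chance of running empty.

For fixed $d\ge2$ this leads to the program

$$
C=\min\Big\{\sum_i\frac{q_i}{\theta_i}\;:\;\theta_i>0,\ \sum_iq_i\mu_iR(\theta_i)\le d\Big\}.\tag{1}
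$$

With $R(\theta)=e^\theta$, the optimal mean response time under static querying is $CL+O(1)$. One explicit symmetric policy, which does not depend on the load, attains it. With $R(\theta)=(e^\theta-1)/\theta$, the optimum over all querying rules that use no feedback is $(C+o(1))L$. It is approached by dealing queries from shuffled decks. For identical servers, two shuffled choices beat three independent choices in heavy traffic. These results form Theorem 1 in Section 5.

Thus asymmetry gains at most an additive constant for static rules when $d$ is fixed. For large $d$, however, a constant can be the entire waiting time. In Section 6 we let the dispatcher divide each speed class into groups that it treats differently, and we find the optimal response time up to $o(1)$ (Theorem 2). For identical servers and $d\varepsilon\to y\in(0,\infty)$, the optimal mean waiting time in this family tends to

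$$
\big(1-\sqrt y/2\big)_+^2,
$$

compared with $e^{-y}$ for the classical policy. So $4/\varepsilon$ queries per job eliminate waiting, with no memory at the dispatcher. The constant $4$ is sharp for grouped rules and is the same for all speed profiles.

## 2 Literature review

For identical servers, joining the shortest of $d$ uniformly sampled queues ($\mathsf{JSQ}$-$d$) was analyzed in [19, 22]. Its mean response time is asymptotic to $L/\log d$. Hellemans and Van Houdt [15] compute the corresponding constants for other policies with independent uniform samples. For heterogeneous servers, proposals include sampling in proportion to speed ($\mathsf{BR}$) [8], sampling within one randomly chosen class (**SRC**) [21], and sampling fixed numbers from each class [12]. The framework of [1] contains all three, and its queue-length-aware policies are studied further in [2]. These works evaluate or tune particular families of policies. Optimality results such as [16] fix the number of servers. In that regime delay is of order $1/\varepsilon$, and the logarithmic term studied here is invisible.

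A second line of work asks how large $d$ must be for waiting to vanish. With $k$ servers and $\varepsilon=k^{-\gamma}$, $\gamma<1/2$, $\mathsf{JSQ}$-$d$ achieves this when $d\ge\varepsilon^{-1}\log k$ [17]. Smaller $d$ is treated in [7, 23]. These papers scale $k$ and $\varepsilon$ together, which we do not, and they sample uniformly.

The idea that asymmetry helps is due to Vöcking [24]. Mitzenmacher and Vöcking [20] carried it over to queues, and theirs is the closest work to Section 6. Our ordered groups also resemble multilevel hash tables [10]. To our knowledge, the optimal response time and the finite threshold are new.

Other policies remember queue lengths or let servers send messages [3, 11], or combine round-robin assignment with occasional inspection of all queues [18]. They may send a job to a server that was not queried for it, so our lower bounds do not apply to them.

We borrow three proof ideas. The monotone coupling in Section 4 follows Bramson, Lu and Prabhakar [6]. Lemma 2 uses convexity in the spirit of Hajek's proof that regular arrivals minimize delay [14]. Inequality (12) is an analogue of Border's constraints for auctions [5].

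## 3 Model and framework

### 3.1 Preliminaries

There are $k$ servers in $s$ classes. Class $i$ has $q_ik$ servers of speed $\mu_i$, where $q_i>0$ and $\mu_1>\dots>\mu_s>0$ are fixed. Its share of the capacity is $c_i=q_i\mu_i$, and $\sum_ic_i=1$. A class parameter with a server subscript, such as $\mu_v$, refers to the class of server $v$.

Jobs arrive as a Poisson process of rate $\lambda k$, with $1/2\le\lambda<1$. Server $v$ has an independent Poisson process of *ticks* of rate $\mu_v$. A tick removes a job if one is present and is otherwise *wasted*. Let $Q_v(t)$ be the number of jobs at $v$, and let $|Q|=\sum_vQ_v$. The system starts empty.

Each job has a *query*, a list of $d\ge2$ servers in which repeats are allowed. The job must immediately join a server on its list. In view of Little's law, we define the mean response time by

$$
T_k=\limsup_{t\to\infty}\frac1{\lambda kt}\int_0^t\mathbb E|Q(u)|\,du,\qquad \mathbb E[T]=\limsup_{k\to\infty}T_k .
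$$

As in [1], $\langle\mathsf{QR},\mathsf{AR}\rangle$ is the policy with querying rule $\mathsf{QR}$ and assignment rule $\mathsf{AR}$, and families of rules are set in bold. For a querying family **QRF**, let $T^*(\mathbf{QRF})$ be the infimum of $\mathbb E[T]$ over its members and over all assignment rules.

### 3.2 Overview of querying rules

We consider four families, each containing the next.

- **Oblivious (OBL).** The arrival times, the queries and the dispatcher's random choices are jointly independent of the ticks. Round robin is an example.
- **Static (STAT).** The queries are i.i.d., independent of arrival times and ticks, with an arbitrary distribution.
- **Grouped (GRP).** Each class is divided into finitely many groups. Group $j$ has $q_jk+o(k)$ servers, with $q_j>0$, and capacity share $c_j$. Each query independently draws a mix $(D_j)$ with $\sum_jD_j=d$, and then $D_j$ independent uniform servers from each group $j$. The fractions $q_j$ and the law of the mix may depend on $\lambda$ and $d$, but not on $k$.
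- **General Class Mix (GEN).** The groups are the classes. These are the static symmetric rules of [1], apart from repeats, whose probability vanishes as $k\to\infty$.

We also need two individual rules. Fix numbers $r_i>1$ with $\sum_ic_ir_i=d$. We call the first entry of a query its *anchor* and the other entries its *scouts*.

- $\mathsf{ANC}$ draws the entries independently. The anchor is $v$ with probability $\mu_v/k$. Each scout is $v$ with probability $\mu_v(r_v-1)/((d-1)k)$. This rule lies in the subfamily **IND** of **GEN** defined in [1].
- $\mathsf{DECK}_\tau$, for an integer $\tau\ge1$, prepares two fresh decks for every $\tau k$ jobs. The anchor deck has $\tau k$ cards, of which class $i$ receives $\tau c_ik$. The scout deck has $(d-1)\tau k$ cards, of which class $i$ receives $\tau c_i(r_i-1)k$. These counts are rounded deterministically. In each deck, the cards of a class are labeled by cycling through its servers in a uniformly random order. The decks are then shuffled. Each job takes one anchor card and $d-1$ scout cards. All the random permutations are independent.

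For identical servers and $d=2$, $\mathsf{DECK}_1$ simply reads two independent random permutations of the servers side by side.

### 3.3 Overview of assignment rules

An assignment rule may be randomized and may use the entire history of all servers, including the current query. It may not use the future.

Our policies need much less. An *index rule* assigns the job to a queried server that minimizes

$$
I_v(Q_v)=\theta_vQ_v+b_v,
$$

where $\theta_v>0$ and $b_v\ge0$ depend only on the group of $v$. Ties are broken by a uniformly random ordering of the $d$ entries. When $b_v=0$ and $\theta_v$ depends only on the class, we call the rule Weighted Shortest Queue ($\mathsf{WSQ}$). It lies in the family **CLD** of [1].

### 3.4 Balance relations

Consider any policy with $T_k<\infty$. There are times $t_n\to\infty$ at which $\mathbb E|Q(t_n)|$ is bounded. Pass to a subsequence along which the following averages over $[0,t_n]$ converge:

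- the law of $Q$, which is tight, with limiting marginals $\pi_v$;
- the mean of $Q_v$, with limit $\bar Q_v\ge\sum_nn\pi_v(n)$;
- the rate of jobs whose query contains $v$, with limit $a_v$.

In the lower bounds, probabilities and rates refer to these limits. We have $T_k\ge k^{-1}\sum_v\bar Q_v$. Since jobs leave at rate $\lambda k$ and each query has $d$ entries,

$$
\sum_v\mu_v\pi_v(0)=\varepsilon k,\qquad \sum_va_v\le dk.\tag{2}
$$

Upcrossings and downcrossings of a level alternate. So jobs join $v$ while it holds $n$ jobs at rate $\mu_v\pi_v(n+1)$. Under a static rule the queries containing $v$ form a Poisson process, and hence

$$
\mu_v\pi_v(n+1)\le a_v\pi_v(n).\tag{3}
$$

## 4 Analysis of anchored index policies

Call a querying rule *anchored* if it is a deck rule, or a grouped rule whose first entry is $v$ with probability $\mu_v/k$. For a deck rule the groups are the classes. For a grouped rule set $\tau=1$. In this section we fix an anchored rule, an index rule and $\lambda$. Constants do not depend on $k$.

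A *step* consists of an arrival and the string of ticks before the next arrival. These strings are i.i.d., with geometric lengths of mean $1/\lambda$. A *block* consists of $\tau k$ steps. The states at the starts of blocks form a Markov chain, in which the empty state can be reached from every state in one transition.

For one block, let $Q$ and $Q^+$ be the initial and final states. Let $A_v$ count the appearances of $v$ in queries, $A_v^0$ its appearances as anchor, and $N_v$ its ticks. The state $Q$, the queries and the tick strings are independent. The variable $N_v$ is a sum of $\tau k$ independent geometric variables of mean $\mu_v/(\lambda k)$. As $k\to\infty$,

$$
\mathbb EA_v^0\to\tau\mu_v<\frac{\tau\mu_v}{\lambda}=\mathbb EN_v,\qquad \mathbb Ee^{\alpha N_v}\to\exp\Big(\frac{\tau\mu_v}{\lambda}(e^\alpha-1)\Big).\tag{4}
$$

Each moment of $A_v$ and $N_v$ is bounded in $k$. The *gain* of a job is the index of its anchor minus the index of the server it joins, both taken just before assignment. Gains are nonnegative.

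### 4.1 Stability

**Proposition 1.** *For large $k$ the block chain has a unique stationary law. Under this law, $k^{-1}\sum_v\mathbb EQ_v^2$ is bounded in $k$, and the total gain $G$ of a block satisfies*

$$
\mathbb EG\le\sum_v\mathbb E\big[A_v^0(\theta_vA_v+b_v)+\theta_vN_v^2\big].\tag{5}
$$

*Proof.* For $p=1,2$, let $V_p(Q)=\sum_v\sum_{n<Q_v}I_v(n)^p$. A job with anchor $v$ increases $V_p$ by at most $I_v(Q_v+A_v)^p$. Each tick at $v$ decreases it by at least $\theta_v^p(Q_v-N_v)_+^p$. Since $(Q_v-N_v)_+^2\ge Q_v^2-2Q_vN_v$, (4) gives, for some $\gamma>0$,

$$
\mathbb E[V_2(Q^+)-V_2(Q)\mid Q]\le\sum_v\big[\theta_v^2Q_v^2\,\mathbb E(A_v^0-N_v)+K(1+Q_v)\big]\le K'k-\gamma\sum_vQ_v^2 .
$$

Foster's criterion and the accompanying moment bound [13] give a unique stationary law, with $\gamma\sum_v\mathbb EQ_v^2\le K'k$. In particular $V_1$ is integrable, so

$$
0=\mathbb E[V_1(Q^+)-V_1(Q)]\le\sum_v\mathbb E\big[A_v^0I_v(Q_v+A_v)-\theta_vN_v(Q_v-N_v)\big]-\mathbb EG .
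$$

The coefficient of $\mathbb EQ_v$ is negative by (4). Dropping those terms gives (5). ∎

### 4.2 Asymptotic independence

**Proposition 2.** *Let $S(Q)=k^{-1}\sum_vf_v(Q_v)$, where each $f_v$ takes values in $[0,1]$. In stationarity, $\mathbb E|S(Q)-\mathbb ES(Q)|\to0$ as $k\to\infty$.*

*Proof.* Drive two copies of the system with the same queries, tie-breaking orders and ticks. Suppose $Q'\le Q$ coordinatewise. If a job joins $v$ in $Q'$ and $Q'_v=Q_v$, then it also joins $v$ in $Q$, where the competing indices are no smaller. So arrivals preserve the order, as do ticks, and $|Q|-|Q'|$ never increases. Any two states are joined by a shortest lattice path, whose consecutive states are comparable. Hence the coupling never increases the $\ell^1$ distance between two states.

*Forgetting the initial state.* Start $Q$ in stationarity and $Q'$ empty. Let $\Delta_n$ be $k^{-1}\mathbb E(|Q|-|Q'|)$ after $n$ blocks. Fix $\eta\in(0,1)$. By Proposition 1, $\Delta_0$ is bounded, and there is an integer $M\ge1$ with $\sum_v\mathbb E[Q_v;Q_v>M]\le\eta k$.

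Consider the first $\lfloor\eta k/(dM)\rfloor$ steps of a block. At most $\eta k/M$ servers are queried in them. So the servers that are queried, or that start with more than $M$ jobs, account for at most $2\eta k$ of the expected difference. Any other server has at least $M$ ticks in these steps with probability at least some $p>0$, independently of the states and queries. In that event both its copies empty, and its contribution to the difference disappears. Therefore

$$
\Delta_{n+1}\le\Delta_n-p(\Delta_n-2\eta).
$$

Hence $\Delta_n\le3\eta$ for some $n$ that does not depend on $k$.

*Concentration after $n$ blocks.* The state $Q'$ is now a function of independent inputs: $O(k)$ tick strings and tie-breaking orders, and either $O(k)$ queries or $O(1)$ uniform permutations of $O(k)$ objects. Changing one query or tie-breaking order moves $Q'$ by at most $2$ in $\ell^1$. Replacing a tick string moves it by at most the sum of the two lengths. A transposition in a permutation changes $O(1)$ queries.

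Reveal the inputs one at a time, and the permutations one entry at a time. The conditional laws of a permutation given two values of its next entry differ by a transposition. So the Doob martingale of $S(Q')$ has $O(k)$ increments, each of $L^2$ norm $O(1/k)$. Thus $\operatorname{Var}S(Q')=O(1/k)$.

Since $\mathbb E|S(Q)-S(Q')|\le3\eta$, we obtain $\mathbb E|S(Q)-\mathbb ES(Q)|\le6\eta+o(1)$. ∎

### 4.3 Mean response time

Servers in one group have the same stationary law. Pass to a subsequence of $k$ along which $T_k\to\mathbb E[T]$ and the law for each group $j$ converges to some $\pi_j$. The means converge by Proposition 1. By Proposition 2, the empirical law of group $j$ converges to $\pi_j$ in probability. So independent uniform samples from given groups have independent queue lengths in the limit.

During a block, $|Q|$ exceeds its initial value by at most $\tau k$, and the duration of the block is independent of its initial state. Consequently

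$$
\lambda\,\mathbb E[T]\le\sum_jq_j\sum_nn\pi_j(n)+\tau.\tag{6}
$$

For a grouped rule, the block chain samples the states seen by Poisson arrivals, so its stationary law is the time-stationary one. In that case the term $\tau$ can be deleted from (6), and Section 3.4 gives

$$
\sum_jc_j\pi_j(0)=\varepsilon,\qquad c_j\pi_j(n+1)=\lambda\,\mathbb P(\text{a job joins a group-}j\text{ server holding }n\text{ jobs}).\tag{7}
$$

On the right, the entries of the query have independent queue lengths given their groups.

## 5 Finding optimal dispatching for fixed $d$

Let $C_{\rm stat}$ and $C_{\rm obl}$ be the values of (1) for $R(\theta)=e^\theta$ and $R(\theta)=(e^\theta-1)/\theta$, respectively. Both functions are convex and increase from $1$ to $\infty$. The second is the smaller, so $C_{\rm obl}<C_{\rm stat}$. In each case (1) has a unique minimizer. It satisfies, for some multiplier $\kappa>0$,

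$$
r_i:=R(\theta_i)>1,\qquad\sum_ic_ir_i=d,\qquad\mu_i\theta_i^2R'(\theta_i)=\kappa.\tag{8}
$$

Below, $\langle\mathsf{ANC},\mathsf{WSQ}\rangle$ uses the $r_i$ and $\theta_i$ of the first program, and $\langle\mathsf{DECK}_\tau,\mathsf{WSQ}\rangle$ uses those of the second. Neither depends on $\lambda$.

**Theorem 1.** *Fix $d\ge2$ and let $\lambda\to1$.*

*(a) $T^*(\mathbf{STAT})=C_{\rm stat}L+O(1)$. The policy $\langle\mathsf{ANC},\mathsf{WSQ}\rangle$ has $\mathbb E[T]=C_{\rm stat}L+O(1)$.*

*(b) $T^*(\mathbf{OBL})=(C_{\rm obl}+o(1))L$. For every $\eta\in(0,1)$ there is a $\tau$ for which $\langle\mathsf{DECK}_\tau,\mathsf{WSQ}\rangle$ has $\mathbb E[T]\le C_{\rm obl}L/(1-\eta)+O(1)$. For identical servers, $\tau=1$ works for every $\eta$.*

We prove the theorem through five lemmas. In this section $K$ denotes a constant that may change from line to line and depends on neither $k$ nor $\lambda$.

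### 5.1 Lower bounds

**Lemma 1.** *Every policy with static querying has $T_k\ge C_{\rm stat}L-K$, for every $k$.*

*Proof.* Assume $T_k<\infty$, and put $\rho_v=a_v/\mu_v$. Choose $\vartheta_0>0$ with $1/\vartheta_0\ge\max_i(\theta_i^{-1}+\theta_i^{-2})$. Let $\vartheta_v=\max(\log\rho_v,\vartheta_0)$.

By (3), $\pi_v(n)\le\pi_v(0)e^{\vartheta_vn}$. So $\pi_v(0)>0$. With $\ell_v=\vartheta_v^{-1}\log(1/\pi_v(0))$,

$$
\bar Q_v\ge\ell_v-\sum_{n<\ell_v}(\ell_v-n)e^{-\vartheta_0(\ell_v-n)}\ge\ell_v-K\ge\frac L{\vartheta_v}-\frac{\pi_v(0)}{\varepsilon\vartheta_0}-K.\tag{9}
$$

The last step uses $\log x\le x$. By (2), the average of $\pi_v(0)/\varepsilon$ over servers is at most $1/\mu_s$.

The function $1/\log\rho$ is convex on $(1,\infty)$, and by (8) its slope at $r_v$ is $-\mu_v/\kappa$. Hence

$$
\frac1{\vartheta_v}\ge\frac1{\theta_v}-\frac{\mu_v(\rho_v-r_v)}\kappa .
$$

This also holds when $\vartheta_v=\vartheta_0$, because the right side is at most $\theta_v^{-1}+\theta_v^{-2}$. By (2) and (8), the right side has average at least $C_{\rm stat}$. Now average (9). ∎

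**Lemma 2.** *If $\lambda$ is close enough to $1$, every policy with oblivious querying has $T_k\ge C_{\rm obl}(L-2\log L)$, for every $k$.*

*Proof.* Assume $T_k<\infty$. Let $n_i$ and $\rho_i$ be the averages of $\bar Q_v$ and $a_v/\mu_v$ over class $i$. Then $\sum_ic_i\rho_i\le d$. Put

$$
\psi_i=\theta_ie^{\theta_i}-e^{\theta_i}+1=\theta_i^2R'(\theta_i)=\frac\kappa{\mu_i},\qquad\sigma_i=\frac{L-2\log L}{\psi_i}.
$$

Consider a class-$i$ server $v$ during the window $(t,t+\sigma_i/\mu_i]$. Let $N$ count its ticks, and let $A$ count the jobs that query it. At least $(N-Q_v(t)-A)_+$ ticks are wasted. Since querying is oblivious, $N\sim\mathrm{Poisson}(\sigma_i)$ is independent of $(Q_v(t),A)$.

The function $h(x)=\mathbb E(N-x)_+$ is convex and decreasing. Apply Jensen's inequality to the average over the randomness, over $t$, and over the class. By (2), class-$i$ servers are idle at most a fraction $\varepsilon/c_i$ of the time, so

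$$
h(n_i+\rho_i\sigma_i)\le\sigma_i\varepsilon/c_i .
$$

On the other hand, Stirling's formula gives

$$
h(\sigma_ie^{\theta_i})\ge\mathbb P\big(N=\lceil\sigma_ie^{\theta_i}\rceil+1\big)\ge\frac{e^{-\sigma_i\psi_i}}{K\sqrt{\sigma_i}}=\frac{\varepsilon L^2}{K\sqrt{\sigma_i}}.
$$

This exceeds $\sigma_i\varepsilon/c_i$ for large $L$. Hence $n_i\ge\sigma_i(e^{\theta_i}-\rho_i)$. Using $e^{\theta_i}-r_i=\psi_i/\theta_i$ and $q_i/\psi_i=c_i/\kappa$,

$$
T_k\ge\sum_iq_in_i\ge(L-2\log L)\Big[\sum_i\frac{q_i}{\theta_i}+\frac1\kappa\sum_ic_i(r_i-\rho_i)\Big]\ge C_{\rm obl}(L-2\log L).\qquad∎
$$

### 5.2 Upper bounds

Consider either policy in Theorem 1, with its constant $C=\sum_iq_i/\theta_i$ and the limit laws $\pi_i$ of Section 4.3. For a small fixed $\delta>0$, define

$$
W(x)=\sum_i\pi_i\{n:\theta_in\le x\},\qquad x^*=\min\{x\ge0:W(x)\ge\delta\}.
$$

We first show that the mean index exceeds the quantile $x^*$ by at most a constant. We then bound $x^*$ for each policy.

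**Lemma 3.** *For fixed $\delta$ and $\tau$, we have $\lambda\mathbb E[T]\le Cx^*+K$.*

*Proof.* Let $Q$ be the stationary state at the start of a block. The gain of a job with anchor $v$ and first scout $u$ is at least

$$
(\theta_vQ_v-\theta_uQ_u)_+-\theta_vN_v-\theta_uA_u .
$$

The last two terms have bounded means, and $\mathbb EG\le Kk$ by (5). These bounds are uniform over $\lambda\ge1/2$. The triple $(Q,v,u)$ has the same law for every job in the block. Therefore $\mathbb E(\theta_vQ_v-\theta_uQ_u)_+\le K$.

The servers $v$ and $u$ are independent of each other and of $Q$, and are uniform within their classes. Their class probabilities tend to $c_i$ and $\zeta_i=c_i(r_i-1)/(d-1)>0$. In the limit their indices are independent, and $\theta_uQ_u\le x^*$ with probability at least $\delta\min_i\zeta_i$. Fatou's lemma gives

$$
\delta\,\big(\min_i\zeta_i\big)\sum_ic_i\sum_n(\theta_in-x^*)_+\,\pi_i(n)\le K .
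$$

So $\pi_i$ has mean at most $x^*/\theta_i+K$. Apply (6). ∎

**Lemma 4.** *Under $\langle\mathsf{ANC},\mathsf{WSQ}\rangle$, there is a $\delta>0$ such that $x^*\le L+K$ for $\lambda$ near $1$.*

*Proof.* A query has $c_ir_i=c_ie^{\theta_i}$ class-$i$ entries on average. An entry wins if all the others have larger indices. So (7) gives

$$
\pi_i(n+1)\ge\lambda e^{\theta_i}\big(1-dW(\theta_in)\big)\pi_i(n).\tag{10}
$$

Let $\theta_{\min}=\min_i\theta_i$. Choose $\delta\le1/(2d)$ with $1-d\delta\ge e^{-\theta_{\min}/4}$, and take $\lambda\ge e^{-\theta_{\min}/4}$. Put $n_i=\lceil x^*/\theta_i\rceil$.

For $n<n_i$ we have $W(\theta_in)<\delta$, so $\pi_i(n+1)\ge e^{\theta_i/2}\pi_i(n)$. Iterating up to $n_i$ gives $\pi_i(n)\le e^{-(x^*-\theta_in)/2}$. Hence $W(x)\le Ke^{-(x^*-x)/2}$ for $x<x^*$, and

$$
\prod_{n<n_i}\big(1-dW(\theta_in)\big)\ge\exp\Big(-2d\sum_{n<n_i}W(\theta_in)\Big)\ge\frac1K .
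$$

Iterating (10) again, now with this bound, gives $\pi_i(0)\le K(\lambda e^{\theta_i})^{-n_i}$. By (7),

$$
\varepsilon\le K\exp\big(-x^*(1+\theta_{\min}^{-1}\log\lambda)\big).
$$

Since $L\log\lambda\to0$, the claim follows. ∎

**Lemma 5.** *For each $\eta\in(0,1)$ there are $\tau$ and $\delta>0$ such that, under $\langle\mathsf{DECK}_\tau,\mathsf{WSQ}\rangle$, we have $x^*\le L/(1-\eta)+K$ for $\lambda$ near $1$. If $s=1$, one may take $\tau=1$.*

*Proof.* Put $\alpha_i=(1-\eta)\theta_i$. For large $k$, a class-$i$ server has at least $\tau\mu_ir_i-3$ cards, and every server has at most $\bar A=\tau\max_i\mu_ir_i+3$. Since $e^{\alpha_i}-1=\alpha_iR(\alpha_i)<\alpha_ir_i$, we can choose $\tau$ so that

$$
\tau\mu_i(e^{\alpha_i}-1)<\alpha_i(\tau\mu_ir_i-3)\quad\text{for all }i.
$$

If $s=1$, every server has exactly $\tau d$ cards, so the $3$ can be omitted and $\tau=1$ suffices. By (4), there is an $\omega<1$ such that $\mathbb Ee^{\alpha_v(N_v-A_v)}\le\omega$ for $\lambda$ near $1$ and large $k$.

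Given $\delta$, choose $H$, independent of $\lambda$ and $k$, so that $\mathbb P(\theta_uN_u>H)\le\delta$ for all $u$. In a stationary block, say that

- $v$ is *deep* if $\theta_v(Q_v+\bar A)<x^*-H$;
- $u$ is *low* if $\theta_u(Q_u-N_u)<x^*-H$.

A deep server has index below $x^*-H$ throughout the block. Only low servers ever have such an index. Every deep server is low.

Let $\mathcal E$ be the event that at most $2\delta k$ servers have $\theta_uQ_u<x^*$. By Proposition 2 and the definition of $x^*$, $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the expected number of low servers given $Q$ is at most $3\delta k$.

A deep server $v$ receives $A_v$ jobs unless one of its cards shares a job with another card of a low server. Condition on $Q$, the ticks and the contents of the decks. Each companion of a given card is then uniform among at least $\tau k-1$ cards. So on $\mathcal E$, the probability of this exception given $Q$ is at most

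$$
\bar A\,d\,\frac{3\delta k\bar A}{\tau k-1}\le4d\bar A^2\delta .
$$

We always have $Q_v^+\ge Q_v+(\text{jobs received})-N_v$. For deep $v$ on $\mathcal E$, the Cauchy–Schwarz inequality now gives

$$
\mathbb E\big[e^{-\alpha_v(Q_v^+-Q_v)}\mid Q\big]\le\omega+\big(4d\bar A^2\delta\,\mathbb Ee^{2\alpha_vN_v}\big)^{1/2}\le\frac{1+\omega}2,
$$

once $\delta$ is small enough. This choice of $\delta$ does not depend on $\lambda$. In all other cases the left side is at most $\mathbb Ee^{\alpha_vN_v}\le K$. If $v$ is not deep, then $e^{-\alpha_vQ_v}\le Ke^{-(1-\eta)x^*}$. Stationarity therefore gives

$$
\mathbb Ee^{-\alpha_vQ_v}\le\frac{1+\omega}2\,\mathbb Ee^{-\alpha_vQ_v}+Ke^{-(1-\eta)x^*}+K\,\mathbb P(\mathcal E^c).
$$

So $\mathbb Ee^{-\alpha_vQ_v}\le Ke^{-(1-\eta)x^*}+o(1)$ as $k\to\infty$.

Server $v$ wastes at most $(N_v-Q_v)_+\le\alpha_v^{-1}e^{\alpha_v(N_v-Q_v)}$ ticks in the block. In stationarity, the expected total waste is $\tau k/\lambda-\tau k\ge\tau k\varepsilon$. Summing over $v$ and letting $k\to\infty$ yields $\varepsilon\le Ke^{-(1-\eta)x^*}$. ∎

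Since $L/\lambda=L+o(1)$, Lemmas 1, 3 and 4 prove Theorem 1(a), and Lemmas 2, 3 and 5 prove Theorem 1(b).

### 5.3 Comparison with existing querying rules

By (8), $r_i$ is larger for slower classes. The optimal rules thus query slow servers more often, relative to their speed, than fast ones. Two standard rules cannot do this.

**Corollary 1.** *With $\mathsf{BR}$ or **SRC** querying and any assignment rule, $\mathbb E[T]\ge L/\log d-O(1)$. If $s\ge2$, then $C_{\rm stat}<1/\log d$. For each $d$, the ratio of these constants is unbounded over speed profiles.*

*Proof.* Under $\mathsf{BR}$, $a_v\le d\mu_v$. Under a stable **SRC** policy, class $i$ is selected at rate at most $c_ik$, which gives the same bound. So (9) holds with $\vartheta_v=\vartheta_0=\log d$.

The point $\theta_i\equiv\log d$ is feasible in (1), but violates (8) when $s\ge2$. Finally, take $q=(\gamma,1-\gamma)$ and $c=(1-\gamma,\gamma)$. The point $e^{\theta_1}=(d+1)/2$, $e^{\theta_2}=(d-1)/(2\gamma)$ is feasible, and its value tends to $0$ as $\gamma\to0$. ∎

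For identical servers, $C_{\rm stat}=1/\log d$, while $1/C_{\rm obl}$ is the positive root of $e^\theta-1=d\theta$. The table gives rounded coefficients of $L$. Its last row is the main example of [1], with $q=(\frac13,\frac16,\frac12)$ and $\mu=(2,\frac45,\frac25)$.

| System | $1/\log d$ | $C_{\rm stat}$ | $C_{\rm obl}$ |
|---|---|---|---|
| Identical servers, $d=2$ | 1.44 | 1.44 | 0.80 |
| Identical servers, $d=3$ | 0.91 | 0.91 | 0.53 |
| Three classes, $d=3$ | 0.91 | 0.84 | 0.49 |

## 6 Finding optimal dispatching for large $d$

For $m\ge1$, define

$$
\phi_m(y)=\Big(1-\frac m{m+1}\,y^{1/(m+1)}\Big)_+^{(m+1)/m}.
$$

This vanishes exactly when $y\ge(1+1/m)^{m+1}$, a threshold that is at most $4$. Let $\Gamma(x)$ be the smallest fraction of the servers that holds a fraction $x$ of the capacity:

$$
\Gamma(x)=\min\Big\{\sum_iq_iz_i:z\in[0,1]^s,\ \sum_ic_iz_i=x\Big\}.
$$

The minimum takes the fastest servers first. The function $\Gamma$ is continuous and strictly increasing from $0$ to $1$. For identical servers, $\Gamma(x)=x$.

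**Theorem 2.** *Let $\varepsilon\to0$ and $d\to\infty$ with $L/\log d$ bounded. Then*

$$
T^*(\mathbf{GRP})=1+\sum_{m\ge1}\Gamma\big(\phi_m(\varepsilon d^m)\big)+o(1).
$$

For comparison, the formula of [19, 22] for $\mathsf{JSQ}$-$d$ on identical servers reduces to $1+\sum_{m\ge1}e^{-\varepsilon d^m}+o(1)$ in this regime.

By passing to subsequences, we may assume that for some fixed $m\ge1$,

$$
\varepsilon d^{m-1}\to0,\qquad\varepsilon d^m\to y\in(0,\infty].
$$

We must then show that $T^*(\mathbf{GRP})\to m+\Gamma(\phi_m(y))$, which is done in the next two lemmas. Put

$$
\Lambda(F)=\int_0^F(1-u)^{-1/(m+1)}\,du=\frac{m+1}m\Big(1-(1-F)^{m/(m+1)}\Big).
$$

Then $1-\phi_m(y)$ is the largest $F\in[0,1]$ with $\Lambda(F)^{m+1}\le y$.

### 6.1 Lower bound

**Lemma 6.** $\liminf T^*(\mathbf{GRP})\ge m+\Gamma(\phi_m(y))$.

*Proof.* Fix a grouped rule, an assignment rule and a large $k$ with $T_k<\infty$. In this proof $c_j$ is the exact capacity share of group $j$, and $\pi_j(n)$ is the average of $\pi_v(n)$ over the group. Let $X_j$ be the random fraction of its servers that hold fewer than $m$ jobs. Set

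$$
d_j=\mathbb ED_j,\qquad w_j=c_j\pi_j(0),\qquad f_j=c_j\pi_j(m),\qquad g_j=d_j\,\mathbb EX_j .
$$

Then $\sum_jd_j=d$ and $\sum_jw_j=\varepsilon$. Jobs join group-$j$ servers holding $m-1$ jobs at rate $kf_j$. We will bound $F=\sum_jf_j$.

*Step 1: the query budget.* By (3), $\pi_j(n+1)\le(d_j/c_j)\pi_j(n)$. Hence

$$
f_j\le g_j\le w_j\sum_{n=1}^m(d_j/c_j)^n\le w_j(1+d_j/c_j)^m .
$$

Since $f_j\le c_j$, this gives $f_j^mg_j\le w_j(c_j+d_j)^m$. Similarly, $(c_j\pi_j(n))^{n+1}\le w_jd_j^n$. By Hölder's inequality,

$$
\sum_j(f_j^mg_j)^{\frac1{m+1}}\le\big(\varepsilon(d+1)^m\big)^{\frac1{m+1}},\qquad\sum_jc_j\pi_j(n)\le(\varepsilon d^n)^{\frac1{n+1}}.\tag{11}
$$

Define $\eta>0$ by $\eta^2=\sum_{n<m}(\varepsilon d^n)^{1/(n+1)}$. Then $\eta\to0$ and $\sum_jc_j\mathbb EX_j\le\eta^2$. Take $k$ so large that every group size $k_j$ is at least $2/\eta$.

*Step 2: competition within a query.* The count $k_jX_j$ moves in unit steps. It falls exactly when a job joins a group-$j$ server holding $m-1$ jobs. Downward steps from values above $\eta k_j$ have the same rate as upward steps from values above $\eta k_j-1\ge\eta k_j/2$. Each upward step requires a tick. So this rate is at most

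$$
kc_j\,\mathbb P(X_j\ge\eta/2)\le2kc_j\,\mathbb EX_j/\eta .
$$

Summed over groups, it is at most $2\eta k$.

Every other downward step requires the query to find a server with fewer than $m$ jobs, in a group with $X_j\le\eta$. For such a group, $1-X_j\ge e^{-X_j/(1-\eta)}$. The mix is independent of the state. So for any set $\mathcal A$ of groups, Jensen's inequality gives

$$
\sum_{j\in\mathcal A}f_j\le2\eta+1-\mathbb E\prod_{j\in\mathcal A:\,X_j\le\eta}(1-X_j)^{D_j}\le2\eta+1-\exp\Big(-\frac1{1-\eta}\sum_{j\in\mathcal A}g_j\Big).\tag{12}
$$

It follows that $\sum_{\mathcal A}g_j\ge\Phi(\sum_{\mathcal A}f_j)$, for the convex function

$$
\Phi(u)=-(1-\eta)\log\big(1-(u-2\eta)_+\big).
$$

*Step 3: majorization.* Order the groups with $f_j>0$ by increasing $g_j/f_j$. Let $\gamma(u)$ be the nondecreasing step function on $[0,F]$ that equals $g_j/f_j\ge1$ on an interval of length $f_j$. By Step 2, $\int_0^u\gamma\ge\Phi(u)$ at the endpoints of these intervals. By convexity of $\Phi$, this holds for all $u\le F$.

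Let $\chi(z)=z^{1/(m+1)}$. Concavity gives $\chi(\Phi')\le\chi(\gamma)+\chi'(\gamma)(\Phi'-\gamma)$. The factor $\chi'(\gamma)$ is positive and nonincreasing, and $\int_0^u(\Phi'-\gamma)\le0$ for all $u$. Summation by parts shows that the last term has nonpositive integral. Therefore

$$
\sum_j(f_j^mg_j)^{\frac1{m+1}}=\int_0^F\chi(\gamma)\ge\int_0^F\chi(\Phi')=(1-\eta)^{\frac1{m+1}}\Lambda\big((F-2\eta)_+\big).
$$

With (11), this yields $1-F\ge\phi_m(y)-o(1)$, uniformly over policies.

On average, servers holding more than $m$ jobs have a capacity share of at least $1-F-\eta^2$. They therefore make up a fraction at least $\Gamma(\phi_m(y))-o(1)$ of all servers. Servers holding fewer than $m$ jobs make up a fraction at most $\eta^2/\mu_s$. So the mean queue length is at least $m+\Gamma(\phi_m(y))-o(1)$. ∎

### 6.2 An optimal asymmetric policy

The equality cases above suggest a policy. Groups should be ranked in a strict order, and lower-ranked groups should be queried more often. The fastest servers should hold any extra jobs.

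**Lemma 7.** $\limsup T^*(\mathbf{GRP})\le m+\Gamma(\phi_m(y))$.

*Proof.* Fix $F\in(0,1)$ with $\Lambda(F)^{m+1}<y$. Lay the servers along $[0,1]$, slowest first, giving $v$ an interval of length $\mu_v/k$. Form groups by cutting at points

$$
0=u_0<\dots<u_J=F<\dots<u_{J'}=1
$$

that include the class boundaries. Thus $c_j=u_j-u_{j-1}$. Give each group a *target* $m_j$ and a weight $\nu_j$. For $j\le J$, set

$$
m_j=m,\qquad\ell_j=\log\frac{1-u_{j-1}}{1-u_j},\qquad\nu_j=(\ell_j/c_j)^{1/(m+1)} .
$$

These weights increase with $j$, because $\ell_j/c_j$ is the average of $1/(1-u)$ over the $j$th interval. For $j>J$, set $m_j=m+1$ and $\nu_j=\nu_0>0$. Let $Z=\sum_jc_j\nu_j$. As the mesh and $\nu_0$ tend to zero, $Z\to\Lambda(F)$. Fix them so that $Z^{m+1}<y$.

Each query consists of an anchor and $d_j$ scouts from each group $j$, all independent. Here $\sum_jd_j=d-1$ and $d_j\sim dc_j\nu_j/Z$. The job joins an entry with the smallest $Q_v-m_j$, and ties go to the lowest group number. This is an index rule with $\theta_j=1$ and $b_j=m+1-m_j+j/(J'+1)$, so Section 4 applies.

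Let $x_j=\pi_j\{n:n<m_j\}$. Let $\beta=\prod_j(1-x_j)^{d_j}$ be the probability that no scout is below its target. We claim that $\beta\to0$.

Suppose instead that $\beta\ge\beta_0>0$ along a subsequence. Then the numbers $z_j=d_jx_j$ are bounded, so $x_j=O(1/d)$. A scout below its target wins if no other entry is below target, which has probability at least $\beta_0-o(1)$. By (7), $\pi_j(n)=O(\pi_j(n+1)/d)$ for $n<m_j$. Hence

$$
\pi_j(m_j-h)=O(d^{-h}),\qquad 1\le h\le m_j .
$$

In particular, a query contains an entry two or more below target with probability $O(1/d)$. A scout that is two or more below target therefore wins with probability $1-o(1)$. So (7) improves to

$$
\pi_j(n)\le(1+o(1))\frac{c_j}{d_j}\,\pi_j(n+1),\qquad n\le m_j-2 .
$$

For $j\le J$ this gives $c_j\pi_j(0)\le(1+o(1))(c_j/d_j)^mz_j$. For $j>J$ we have $\pi_j(0)=O(d^{-m-1})$. Summing over groups,

$$
\varepsilon d^m\le\sum_{j\le J}(Z/\nu_j)^mz_j+o(1).\tag{13}
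$$

Now fix $j\le J$. Suppose some scout from groups $1,\dots,j$ is below target, and no entry is two or more below target. Then the job joins one of those groups. Their total capacity share is $u_j$, so

$$
\lambda\big(1-e^{-(z_1+\dots+z_j)}\big)-O(1/d)\le u_j .
$$

Hence $z_1+\dots+z_j\le\ell_1+\dots+\ell_j+o(1)$. The coefficients in (13) decrease with $j$, so summation by parts gives

$$
\varepsilon d^m\le Z^m\sum_{j\le J}\nu_j^{-m}\ell_j+o(1)=Z^m\sum_{j\le J}c_j\nu_j+o(1)\le Z^{m+1}+o(1).
$$

This contradicts $\varepsilon d^m\to y>Z^{m+1}$, and proves the claim.

Finally, let $t_h=\sum_jc_j\pi_j\{n:n\ge m_j+h\}$ for $h\ge0$. This is the probability that the anchor is at least $h$ above target. A job joins such a server only if every entry is at least $h$ above target. So (7) gives $t_{h+1}\le\beta t_h$, and $\sum_{h\ge1}t_h\le\beta/(1-\beta)\to0$. By (6), without the term $\tau$,

$$
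\lambda\mathbb E[T]\le\sum_jq_jm_j+\frac1{\mu_s}\sum_{h\ge1}t_h=m+\Gamma(1-F)+o(1).
$$

Let $F$ increase to $1-\phi_m(y)$. ∎

Lemmas 6 and 7 prove Theorem 2.

### 6.3 The threshold for vanishing waiting

By (2), the mean service time of a job is $1+O(\varepsilon)$ under any stable policy. The mean waiting time is therefore $\mathbb E[T]-1+O(\varepsilon)$.

**Corollary 2.** *Let $\varepsilon\to0$ and $d=d(\varepsilon)$. The optimal mean waiting time under **GRP** querying tends to zero if and only if $\liminf d\varepsilon\ge4$. Under **GEN** querying, it can tend to zero only if $d\varepsilon\to\infty$.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, suppose $d\varepsilon\le y<\infty$ along a subsequence. Extra entries in a query can be ignored, so we may raise $d$ to $\lfloor y/\varepsilon\rfloor$. If $y<4$, Theorem 2 gives the limiting waiting time $\Gamma\big((1-\sqrt y/2)^2\big)>0$.

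Under **GEN** the groups are the classes. In the proof of Lemma 6 with $m=1$, we then have $\sum_jg_j\le d\varepsilon/\min_ic_i$. So (12) gives $1-F\ge\exp(-y/\min_ic_i)-o(1)$. The last paragraph of that proof bounds the waiting time away from zero, for every finite $y$. ∎

**Remark.** For $m=1$, the policy of Lemma 7 samples position $u\in[0,F]$ with density roughly proportional to $(1-u)^{-1/2}$, and prefers the leftmost idle server among these. The threshold is $\big(\int_0^1(1-u)^{-1/2}du\big)^2=4$.

**Remark.** We do not claim that $4$ is optimal over all of **STAT**, since Step 2 needs large groups. Inequality (11) holds for any static rule, with each server as its own group. Taking $n=1$ shows that $\liminf d\varepsilon\ge1$ is necessary, so the order $1/\varepsilon$ is optimal there too.

## 7 Conclusion

For exponential servers in the many-server limit, we have found the optimal heavy-traffic response time in three settings. With fixed $d$ and static querying, one speed-proportional anchor, $d-1$ scouts biased toward slow servers, and a weighted shortest-queue rule are optimal up to an additive constant. With fixed $d$ and oblivious querying, shuffled decks approach the best leading constant, which is strictly smaller. With large $d$ and grouped querying, ranking the servers removes waiting at $d(1-\lambda)=4$.

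Several questions remain. We do not know the threshold for arbitrary static rules, which lies between $1$ and $4$, or how much shuffling and asymmetry can gain together when $d$ is large. Our upper bounds take $k\to\infty$ first and do not say how many servers are needed at a given load. Their monotone coupling also relies on exponential service.
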